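\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\Mp}{\mathcal M_+}
\newcommand{\pop}{\mathfrak p}
\newcommand{\dop}{\mathfrak d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ap}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}

\title{The Generalized Moment Problem without Dual Attainment:\\
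Sharp Rates and Exact Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove polynomial convergence rates for the Moment-Sum-of-Squares (Moment-SoS)
relaxations of the Generalized Moment Problem (GMP) without assuming that the dual
optimum is attained. If finitely many of the constraints determine the optimum, the
error at order $\ell$ is $O((\log^4\ell/\ell^2)^\alpha)$, where $\alpha$ is the
H\"older exponent of the value function. This is sharp for every $\alpha$. For
finitely many constraints we obtain polynomial rates for the feasibility sets and
the optimizers as well. We then pass from the worst case to individual problems. If
the supports have transversal boundaries and the prescribed moments are relatively
interior, the error equals $\ell^{-\theta^*+o(1)}$ for some $\theta^*\in[2,\infty]$,
and $1/\theta^*$ can be computed to any precision. For arbitrary prescribed moments,
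an exact exponent exists once the constraints are imposed with a polynomially small
tolerance. The results apply to symmetric tensor decomposition.
\end{abstract}

\noindent\textbf{Key words.} Generalized moment problem, Moment-SoS hierarchy,
dual attainment, convergence exponent, local-global principle

\smallskip
\noindent\textbf{MSC codes.} 44A60, 90C22, 14P10, 41A17, 15A69

\bigskip

The Generalized Moment Problem (GMP) asks for the minimum of a linear cost over
vectors of positive measures, subject to linear constraints on their moments. For
polynomial data, the Moment-SoS hierarchy replaces it by semidefinite programs of
increasing order $\ell$, whose values converge by Putinar's Positivstellensatz
\cite{Put,Las,Tac}. This paper concerns the speed of that convergence.

For polynomial optimization, where the only constraint fixes the mass, the worst
case is now known. After the polynomial bounds of \cite{BM,HKVZ} and the univariate
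result of \cite{HS}, Zhao and Gan \cite{ZG} and Taveira Blomenhofer et al.\
\cite{TB} showed that it is of order
\[
 \eta_\ell=\frac{\log^4\ell}{\ell^2}.
\]
Individual problems can converge faster, and the exact order has been found in
particular examples, such as $\ell^{-6}$ for the Motzkin form on the cube \cite{TB}.

For the GMP, rates on the simplex and the sphere are given in \cite{KdK}, and
\cite{STL} derives rates from problem-specific estimates on nearly optimal dual
solutions. Gamertsfelder and Mourrain \cite[Theorem A]{GM} proved a general bound
$\kappa\ell^{-\theta}$ for countably many constraints, under $S$-fullness, the
Archimedean condition and attainment of the dual optimum. Inserting \cite{ZG} in
their argument gives $O(\eta_\ell)$ under the same hypotheses, which is the best
general bound we know of. It says nothing when the dual optimum is not attained.
Attainment holds for relatively interior moment data \cite{HMS}, but it can fail on
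the boundary, where low-rank tensor decompositions lie. The bound also does not
identify the true exponent of a given problem.

We address both points. Write the constraints as $t-\ap\mu h\in K$, with $K$ a
closed convex cone, and let $\pop^*,\dop^*$ and $\pop_\ell,\dop_\ell$ be the primal
and dual values of the GMP and of its relaxation. The problem is always assumed
feasible, $S$-full and Archimedean. Dual attainment is not assumed.

\medskip\noindent\textbf{Theorem A.} (See Corollary \ref{cor:A} and Propositions
\ref{prop:holder}, \ref{prop:sharp}.) \emph{Suppose that $N<\infty$ of the
constraints determine the optimum, and that the corresponding projection of $K$ is
semi-algebraic. Then, for large $\ell$,
\[
 0\le\pop^*-\pop_\ell\le\dop^*-\dop_\ell\le\kappa\,\eta_\ell^{\,\alpha},
\]
where $\alpha\in(0,1]\cap\mathbb Q$ is the H\"older exponent of the value function.
For scalar equalities and inequalities, with data of degree $d$ in $n$ variables,
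$\alpha\ge d^{-O(nN)}$. Both estimates are sharp.}

\medskip
Dual attainment implies that finitely many constraints determine the optimum, and it
gives the bound with $\alpha=1$ for every $K$. So the known result is included. If
no finite set of constraints determines the optimum, convergence can be arbitrarily
slow.

\medskip\noindent\textbf{Theorem B.} (See Theorem \ref{thm:sets}.) \emph{For
finitely many constraints and semi-algebraic $K$, the feasibility sets of the
relaxations, truncated at a fixed degree, converge at a polynomial rate in Hausdorff
distance. Their optimizers approach the set of optimal measures at a polynomial
rate.}

\medskip\noindent\textbf{Theorem C.} (See Theorem \ref{thm:exact}.) \emph{Suppose in
addition that the supports are regular, as balls, boxes and simplices are, with any
Archimedean description. If $t$ is relatively interior to the cone of feasible
right-hand sides, then
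\[
 \theta^*=\lim_{\ell\to\infty}\frac{-\log(\pop^*-\pop_\ell)}{\log\ell}
 =\lim_{\ell\to\infty}\frac{-\log(\dop^*-\dop_\ell)}{\log\ell}\in[2,\infty]
\]
exists. For algebraic data, $1/\theta^*$ is computable to any precision. For every
feasible $t$, a computable exact exponent exists when the constraints are imposed
with tolerance $\ell^{-M}$ and this tolerance is counted in the error.}

\medskip
As far as we know, the existence of $\theta^*$ is new even for minimizing a
polynomial on a ball.

Theorems A and B combine \cite{ZG} with perturbation duality and a
\L ojasiewicz-type argument. Such arguments are classical for error bounds in
semidefinite programming \cite{Stu}, and were used for minimizers of polynomials in
\cite{Schl}. The main new tool is Theorem \ref{thm:local}: a certificate of degree
about $\ell$ exists precisely when certificates of \emph{fixed} degree exist near
every point at scale about $1/\ell$. The latter condition is semi-algebraic in the
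scale, which forces a power law. This principle is a quantitative relative of
Scheiderer's local-global principle \cite{Sche}, and its local certificates use high
degree perturbations in the spirit of \cite{LN}. Its proof borrows four devices:
lifting to a cube with the constraints as new variables \cite{HKVZ}, absorbing errors
through Chebyshev coefficients \cite{GKV}, truncating polynomials before squaring
them \cite{ZG}, and bounding multipliers by Markov-type inequalities \cite{Ste,BS}.

Section \ref{sec:gmp} studies perturbations of the GMP. Section \ref{sec:rates}
proves Theorems A and B, and Section \ref{sec:exact} proves Theorem C. Section
\ref{sec:tensor} treats tensor decomposition. The appendices contain the proofs of
the duality lemmas and of an extension lemma.

\section{The Generalized Moment Problem and its perturbations}\label{sec:gmp}

For a finite tuple $g$ of nonzero polynomials, let $\cQ_\ell(g)$ be the cone of sums
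of terms $q^2$ and $g_jq^2$, each of degree at most $\ell$, and let
$\cQ(g)=\bigcup_\ell\cQ_\ell(g)$. Fix such tuples $g_1,\dots,g_m$, with nonempty
sets $S_i=\{g_i\ge0\}\subset\RR^{n_i}$. Let $\cR$ be the product of the $m$
polynomial rings, $\cR_k$ its part of degree at most $k$, $\one=(1,\dots,1)$ and
$\cQ_\ell=\prod_i\cQ_\ell(g_i)$. An inequality $p\ge0$ in $\cR$ means $p_i\ge0$ on
$S_i$ for all $i$. Let $\Mp$ be the cone of vectors of finite positive measures on
the $S_i$, and put $\ap\mu p=\sum_i\int p_i\,d\mu_i$.

We write $\|p\|$ for the sum of the absolute values of the coefficients, $\|p\|_X$
for the supremum norm on $X$, and $|\cdot|$ for the Euclidean norm. Positive
constants $C,c$ depend on the fixed data and may change from line to line.

Let $J$ be countable, $f,h_j\in\cR$ for $j\in J$, and $t\in\RR^J$. Let
$K\subset\RR^J$ be a convex cone, closed in the product topology. Its dual cone
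$K^*$ consists of finitely supported vectors. As in \cite{GM}, the GMP and its dual
are
\begin{align}
 \pop^*&=\inf\{\ap\mu f:\mu\in\Omega\},\qquad
 \Omega=\{\mu\in\Mp:t-\ap\mu h\in K\},\label{eq:P}\\
 \dop^*&=\sup\{t\cdot v:v\in-K^*,\ f-h\cdot v\ge0\}.\label{eq:D}
\end{align}

\begin{assumption}[in force throughout]
The set $\Omega$ is nonempty. The problem is \emph{$S$-full}: $h\cdot w>0$ for some
$w\in K^*$. Each $\cQ(g_i)$ is \emph{Archimedean}: it contains $R_i^2-|x|^2$ for
some $R_i>0$.
\end{assumption}

We scale $w$ so that $h\cdot w\ge2\cdot\one$. Then $h\cdot w-\one\in\cQ_\ell$ for
large $\ell$ by Putinar's theorem, and $t\cdot w\ge0$ because $\Omega\neq\emptyset$.

\subsection{Stability of the optimum}

The letter $I$ always denotes a finite subset of $J$ containing $\supp w$, and $K_I$
is the closure of the projection of $K$ on $\RR^I$. For $\delta\ge0$, set
\[
 \Omega_I(\delta)=\{\mu\in\Mp:\dist(t_I-\ap\mu{h_I},K_I)\le\delta\},\qquad
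 \omega_I(\delta)=\pop^*-\inf_{\mu\in\Omega_I(\delta)}\ap\mu f .
\]
The next lemma provides a substitute for a dual optimizer.

\begin{lemma}\label{lem:dual}
The sets $\Omega_I(\delta)$ are weak$^*$ compact. The function $\omega_I$ is finite,
nonnegative, nondecreasing, concave and continuous at $0$. For each $\delta>0$ there
is a feasible point $v$ of \eqref{eq:D}, supported in $I$, with
\[
 t\cdot v-\delta|v|\ge\pop^*-\omega_I(\delta).
\]
Moreover $\inf_I\omega_I(0)=0$ and $\pop^*=\dop^*$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:dual}.
\end{proof}

\begin{definition}
The set $I$ \emph{determines the optimum} if $\omega_I(0)=0$.
\end{definition}

If $J$ is finite, then $I=J$ determines the optimum.

\begin{proposition}\label{prop:holder}\leavevmode
\begin{enumerate}
\item[(i)] If \eqref{eq:D} has a maximizer $v^*$ and $\supp v^*\subset I$, then
$\omega_I(\delta)\le|v^*|\delta$.
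\item[(ii)] Suppose that $I$ determines the optimum and $K_I$ is semi-algebraic.
Then either $\omega_I(\delta)\sim c\delta^\alpha$ as $\delta\to0$, with
$\alpha\in(0,1]\cap\mathbb Q$, or $\omega_I=0$, in which case we put $\alpha=1$.
\item[(iii)] If moreover $K_I$ is polyhedral, $N=|I|$, $n=\max n_i$, and $d\ge2$
bounds the degrees of $f$, $h_I$ and the $g_i$, then $\alpha\ge d^{-O(nN)}$, with an
absolute implied constant.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $\mu\in\Omega_I(\delta)$ write $\ap\mu{h_I}=t_I-u-e$ with $u\in K_I$ and
$|e|\le\delta$. Then $\ap\mu f\ge(t_I-u-e)\cdot v^*\ge\pop^*-\delta|v^*|$.

(ii) By Carath\'eodory's theorem, each vector $(\ap\mu f,\ap\mu{h_I})$ is realized
with at most $|I|+1$ atoms in total. Hence
$H=\{(\delta,\tau):\delta\ge0,\ \tau\le\omega_I(\delta)\}$ is a finite union of
projections of semi-algebraic sets, one for each way of assigning the atoms to the
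$S_i$. So $\omega_I$ is semi-algebraic. Near $0^+$, a semi-algebraic function
vanishes identically or is asymptotic to a multiple of a rational power \cite{BPR}.
Continuity gives $\alpha>0$. Concavity gives $\alpha\le1$, and $\omega_I=0$ in the
vanishing case.

(iii) These projections eliminate $O(nN)$ variables, namely the atoms, their weights
and a point of $K_I$, from conditions of degree at most $2d+2$. By
\cite[Theorem 14.16]{BPR}, $H$ is described by polynomials of degree $d^{O(nN)}$.
The graph of $\omega_I$ lies in the boundary of $H$, so a nonzero one of them
vanishes at $(\delta,\omega_I(\delta))$ for arbitrarily small $\delta>0$. If
$\omega_I\ne0$, two of its monomials must have the same order, $a+\alpha b=a'+\alpha
b'$ with $b\ne b'$. This bounds the denominator of $\alpha$.
\end{proof}

\section{Moment-SoS relaxations without dual attainment}\label{sec:rates}

Let $\ell\ge\deg f$ and $J_\ell=\{j:h_j\in\cR_\ell\}$. Let $L_\ell$ be the set of
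$\lambda\in\cR_\ell^*$ that are nonnegative on $\cQ_\ell$ and for which
$(t_j-\ap\lambda{h_j})_{j\in J_\ell}$ lies in the projection of $K$ on
$\RR^{J_\ell}$. Let $E_\ell$ be the set of $v\in-K^*$, supported in $J_\ell$, with
$f-h\cdot v\in\cQ_\ell$. The relaxations of order $\ell$ are
\[
 \pop_\ell=\inf_{\lambda\in L_\ell}\ap\lambda f,\qquad
 \dop_\ell=\sup_{v\in E_\ell}t\cdot v,
\]
and $\dop_\ell\le\pop_\ell\le\pop^*$. For a tolerance $\delta\ge0$ we also put
$\dop_{\ell,\delta}=\sup_{v\in E_\ell}(t\cdot v-\delta|v|)$. When $J$ is finite and
$J_\ell=J$, we define $\pop_{\ell,\delta}$ like $\pop_\ell$, with the constraint
weakened to $\dist(t-\ap\lambda h,K)\le\delta$.

\begin{lemma}\label{lem:pd}
If $J$ is finite, then $\dop_{\ell,\delta}\le\pop_{\ell,\delta}\le\dop_{3\ell,\delta}$
for all large $\ell$, all $f\in\cR_\ell$ and all $\delta\ge0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:dual}.
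\end{proof}

We use the following two results from the literature.

\begin{theorem}\label{thm:known}\leavevmode
\begin{enumerate}
\item[(a)] \cite[Theorem 1.1]{ZG} Let $\cQ(g)$ be Archimedean,
$S=\{g\ge0\}\neq\emptyset$ and $d\ge1$. There is $C$ with the following property. If
$\deg p\le d$, $\|p\|\le1$ and $p\ge\varepsilon$ on $S$, with $0<\varepsilon\le1$,
then $p\in\cQ_\ell(g)$ for $\ell\ge C\varepsilon^{-1/2}\log^2(2/\varepsilon)$.
\item[(b)] \cite[Theorem 2.4]{TB} Let $g^0=(x_1,\,x_2,\,x_1x_2x_3+x_3^5,\,1-|x|^2)$,
which describes $S^0=\{x\in\RR^3_+:|x|\le1\}$. There is $c>0$ such that
$x_3+c\eta_\ell\notin\cQ_\ell(g^0)$ for large $\ell$.
\end{enumerate}
\end{theorem}

Part (b) is needed only for examples. It is certified in Lean in \cite{TB}, and
\cite{ZG} proves the same bound for a similar system. By Lemma \ref{lem:pd}, applied
to the minimization of $x_3$, it yields for large $\ell$ a functional
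$\lambda^0_\ell$ with
\begin{equation}\label{eq:bad}
 \lambda^0_\ell\ge0\text{ on }\cQ_\ell(g^0),\qquad \ap{\lambda^0_\ell}1=1,\qquad
 \ap{\lambda^0_\ell}{x_3}\le-c_0\eta_\ell .
\end{equation}
Part (a) gives, for each $d$, constants $C$ and $\ell_0$ such that
\begin{equation}\label{eq:eta}
 p\in\cR_d,\quad p\ge0,\quad\ell\ge\ell_0\quad\Longrightarrow\quad
 p+C\|p\|\eta_\ell\one\in\cQ_\ell .
\end{equation}

\subsection{Convergence of the optima}

Since $h\cdot w-\one\in\cQ_\ell$ for large $\ell$, every $v\in-K^*$ supported in
$J_\ell$ and every $\varepsilon\ge0$ satisfy
\begin{equation}\label{eq:shift}
 f-h\cdot v+\varepsilon\one\in\cQ_\ell\quad\Longrightarrow\quad
 v-\varepsilon w\in E_\ell .
\end{equation}
In \cite{GM} this shift is applied to a dual optimizer. We apply it to a point that
depends on $\ell$.

\begin{theorem}\label{thm:master}
Fix $I$ and a bounded set $\cB\subset\cR_k$. There are $C,\ell_0$ such that, for
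$f\in\cB$, $\ell\ge\ell_0$ and $\delta\ge0$,
\[
 \pop^*-\dop_{\ell,\delta}\le\omega_I(\sigma)+\sigma,\qquad
 \text{where }\sigma=C(\eta_\ell+\delta).
\]
\end{theorem}

\begin{proof}
Let $v$ be feasible in \eqref{eq:D} and supported in $I$. Then $f-h\cdot v$ has
bounded degree and norm $O(1+|v|)$. By \eqref{eq:eta} and \eqref{eq:shift},
$v-\varepsilon w\in E_\ell$ for $\varepsilon=C_1\eta_\ell(1+|v|)$. Therefore
\begin{equation}\label{eq:basic}
 \dop_{\ell,\delta}\ge t\cdot v-\varepsilon\,t\cdot w-\delta(|v|+\varepsilon|w|)
 \ge t\cdot v-\sigma(1+|v|),
\end{equation}
with $C$ and $\ell_0$ independent of $v$. Now choose $v$ by Lemma \ref{lem:dual},
with $\sigma$ in place of $\delta$.
\end{proof}

\begin{corollary}\label{cor:A}
If $I$ determines the optimum and $K_I$ is semi-algebraic, there is $\kappa$ such
that
\[
 0\le\pop^*-\pop_\ell\le\dop^*-\dop_\ell\le\kappa\,\eta_\ell^{\,\alpha}
\]
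for large $\ell$. If \eqref{eq:D} has a maximizer, this holds with $\alpha=1$ for
every $K$.
\end{corollary}
\begin{proof}
Take $\delta=0$ in Theorem \ref{thm:master}, and use Proposition \ref{prop:holder}
and $\pop^*=\dop^*$.
\end{proof}

\begin{remark}
Any rate for which \eqref{eq:eta} holds can replace $\eta_\ell$. For cubes with
their standard description, \cite[Theorem 2.10]{TB} thus gives
$\kappa\ell^{-4\alpha}$.
\end{remark}

\subsection{Convergence of the feasibility sets and of the optimizers}

A superscript $(k)$ denotes restriction to $\cR_k$. We give $\cR_k^*$ the dual norm
and write $\rho_H$ for the Hausdorff distance. For nonempty convex sets
$X\subset Y\subset\cR_k^*$ with $X$ compact, separation gives
\begin{equation}\label{eq:haus}
 \rho_H(X,Y)=\sup_{f\in\cR_k,\ \|f\|\le1}
 \Big(\inf_{\lambda\in X}\ap\lambda f-\inf_{\lambda\in Y}\ap\lambda f\Big).
\end{equation}

\begin{theorem}\label{thm:sets}
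Let $J$ be finite, $K$ semi-algebraic and $k\ge1$. There are $\kappa,\beta>0$ such
that, for large $\ell$,
\[
 \rho_H(\Omega^{(k)},L_\ell^{(k)})\le\kappa\,\eta_\ell^{\,\beta}.
\]
Moreover, if $\lambda\in L_\ell$ and $\ap\lambda f\le\pop^*$, in particular if
$\lambda$ is optimal, then $\|\lambda^{(k)}-\mu^{(k)}\|\le\kappa\eta_\ell^{\,\beta}$
for some minimizer $\mu$ of \eqref{eq:P}.
\end{theorem}

\begin{proof}
Let $\bar\omega(\delta)=\rho_H(\Omega^{(k)},\Omega_J(\delta)^{(k)})$. This function
is semi-algebraic, again by Carath\'eodory's theorem. It tends to $0$ with $\delta$,
because the compact sets $\Omega_J(\delta)$ decrease to $\Omega$. Hence
$\bar\omega(\delta)=O(\delta^\beta)$ for some $\beta\in(0,1]$. By \eqref{eq:haus},
$\omega_J\le\bar\omega$ for every objective in the unit ball of $\cR_k$. Theorem
\ref{thm:master} and \eqref{eq:haus} now give the first claim.

For the second, add the constraint $\ap\mu f\le\pop^*$ to the GMP. The new problem
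satisfies our assumptions, its feasibility set is the set of minimizers, and
$\lambda$ is feasible for its relaxation. Apply the first claim to it and keep the
smaller exponent.
\end{proof}

\subsection{Sharpness of the rates}

Below, $[0,1]^n$ is described by the polynomials $x_j(1-x_j)$. The second
construction follows the classical chains of \cite{Kol,Stu}.

\begin{proposition}\label{prop:sharp}
For each of the following properties there is a GMP that has it for all large
$\ell$.
\begin{enumerate}
\item[(i)] Given $\alpha\in(0,1]\cap\mathbb Q$: there are three constraints, the
H\"older exponent is $\alpha$, and $\pop^*-\pop_\ell\ge c\,\eta_\ell^{\,\alpha}$.
\item[(ii)] Given $n\ge3$, $N\ge2$ and an even $d\ge6$: there are $N$ inequality
constraints, all data have degree at most $d$ in at most $n$ variables, and
$\pop^*-\pop_\ell\ge c\,\eta_\ell^{\,1/\Lambda^{N-1}}$ with $\Lambda=2(d/2)^n$.
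\item[(iii)] Given a sequence $\frac12\ge\varepsilon_j\downarrow0$:
$\pop^*-\pop_\ell\ge\varepsilon_\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write $\alpha=a/b$. Over probability measures $\mu_0$ on $S^0$ and $\mu_1$ on
$[0,1]$, minimize $-\ap{\mu_1}{z^a}$ subject to
\[
 \ap{\mu_0}{x_3}+\ap{\mu_1}{z^b}\le0 .
\]
Then $\pop^*=0$. Dirac measures and H\"older's inequality give
$\delta^\alpha\le\omega_J(\delta)\le(1+\delta)^{1-\alpha}\delta^\alpha$ for
$\delta\le1$. By \eqref{eq:bad}, $\lambda_\ell^0$ and the Dirac measure at
$(c_0\eta_\ell)^{1/b}$ form a point of $L_\ell$ of cost $-(c_0\eta_\ell)^\alpha$.

(ii) The polynomial $q=x_1^d+\sum_{j<n}(x_j-x_{j+1}^{d/2})^2$ vanishes only at $0$.
At the point $\xi(z)$ with coordinates $z^{(d/2)^{n-j}}$, $1\le j\le n$, it equals
$z^\Lambda$. Take $\mu_0$ on $S^0$ and $\mu_1,\dots,\mu_{N-1}$ on $[0,1]^n$, of total
mass at most $N$. Minimize $-\ap{\mu_{N-1}}{x_n}$ subject to
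\[
 \ap{\mu_0}{x_3}+\ap{\mu_1}q\le0,\qquad
 \ap{\mu_{j+1}}q\le\ap{\mu_j}{x_n}\quad(1\le j\le N-2).
\]
By induction, each $\mu_j$ with $j\ge1$ is concentrated at $0$, so $\pop^*=0$. On
the other hand $L_\ell$ contains $\lambda^0_\ell$ together with the Dirac measures at
$\xi(z_j)$, where $z_j=(c_0\eta_\ell)^{1/\Lambda^j}$.

(iii) Minimize $-\ap\mu z$ over probability measures on $[0,1]$ with
$\ap\mu{z^j}\le(\frac12+\varepsilon_j)^j$ for all $j\ge1$. Jensen's inequality gives
$\pop^*=-\frac12$, and the Dirac measure at $\frac12+\varepsilon_\ell$ lies in
$L_\ell$.
\end{proof}

\begin{remark}
Keep the constraints of (i) and take $f=0$. The dual optimum is attained at $v=0$,
yet $\rho_H(\Omega^{(1)},L^{(1)}_\ell)\ge c\,\eta_\ell^{1/b}$, where $b$ is arbitrary
and the $g_i$ are fixed. So \cite[Theorem B]{GM}, whose exponent depends only on the
$g_i$, needs a stronger hypothesis than the one stated there. Dual optimizers that
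are bounded uniformly over the objectives suffice. Theorem \ref{thm:sets} needs no
such hypothesis.
\end{remark}

\section{The exact exponent of convergence}\label{sec:exact}

\begin{definition}
A compact set $S\subset\RR^n$ is \emph{regular} if
$S=\{\gamma_1\ge0,\dots,\gamma_r\ge0\}$ for polynomials $\gamma_j$ such that, at each
point of $S$, the $\gamma_j$ that vanish have linearly independent gradients.
\end{definition}

This is a property of the set. The tuple $g$ used in the relaxation may differ from
$\gamma$ and may be degenerate. For instance, $S^0$ is regular.

\subsection{Local certificates}

Let $S=\{g\ge0\}$ be nonempty and regular, with $\cQ(g)$ Archimedean. Choose $R>0$
with $|x_j|\le R/2$ and $\gamma_j\le R/2$ on $S$. Put $s=n+r$,
$\square=[-1,1]^s$ and
\[
 y=(x_1/R,\dots,x_n/R,\,1-\gamma_1/R,\dots,1-\gamma_r/R).
\]
Then $S=y^{-1}(\square)$. On $S$, the equality $|y_j|=1$ holds only for the indices
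of vanishing $\gamma$'s.

At $\xi_0\in S$, complete these indices to a set $B$ of $n$ indices such that
$y_B=(y_j)_{j\in B}$ has invertible Jacobian. For small $\tau>0$, the local inverse
$X$ of $y_B$ is holomorphic near the closed polydisc of radius $2\tau$ about
$y_B(\xi_0)$, and $|y_j\circ X|\le1-c$ there for $j\notin B$. It maps the real points
of this polydisc that lie in $[-1,1]^B$ into $S$. In particular $S$ has interior
points. A \emph{chart} consists of these data and a neighbourhood of $\xi_0$ on
which $y_B$ lies in the polydisc of radius $\tau$ and $X\circ y_B$ is the identity.
Finitely many charts cover $S$.

\begin{lemma}[Extension]\label{lem:ext}
Every polynomial $q$ of degree at most $k$, where $k\ge1$, can be written
$q=\tilde q\circ y$ with $\deg\tilde q\le Ck$ and $\|\tilde q\|_\square\le4\|q\|_S$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:ext}.
\end{proof}

For $z\in[-1,1]$ and $\rho>0$, put $\Delta_\rho(z)=\rho\sqrt{1-z^2+\rho^2}$. By
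Bernstein's lemma \cite{DL}, a univariate polynomial of degree $k$ that is bounded by
$1$ on $[-1,1]$ is bounded by $e^{k|b|}$ at $\cos(a+\mathrm ib)$. The product formula
for a difference of cosines gives
$|\cos(a+\mathrm ib)-z|\ge\frac14|b|\,(|b|+\sqrt{1-z^2})$. Apply these two facts in
each variable. For each $C_1$ we obtain $C$ such that the lift in Lemma
\ref{lem:ext} satisfies
\begin{equation}\label{eq:bern}
 |\tilde q(Y)|\le C\|q\|_S\quad\text{if }z\in\square,\ Y\in\mathbb C^s
 \text{ and }|Y_j-z_j|\le C_1\Delta_{1/k}(z_j)\text{ for all }j .
\end{equation}

\begin{lemma}[Absorption]\label{lem:abs}
If $\deg q\le k$ and $k\ge2$, then $q+Ck^s\|q\|_S\in\cQ_\ell(g)$ for
$\ell\ge Ck\log^2k$.
\end{lemma}

\begin{proof}
Put $b=1+k^{-2}$ and $u_j=y_j/b$. By \eqref{eq:bern}, $|\tilde q|\le C\|q\|_S$ on
$b\,\square$. Expanding in Chebyshev polynomials on this cube gives
$q=\sum_\nu c_\nu T_\nu$, where $T_\nu=\prod_jT_{\nu_j}(u_j)$ and
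$\sum|c_\nu|\le Ck^s\|q\|_S$. Since $1-u_j^2\ge k^{-2}/2$ on $S$, Theorem
\ref{thm:known}(a) gives a certificate for $1-u_j^2$ of degree $O(k\log^2k)$. With
$U_i$ the Chebyshev polynomials of the second kind and $U_{-1}=0$,
\[
 2(1\pm T_\nu)=(1\pm T_\nu)^2+\sum_{j=1}^s(1-u_j^2)\,U_{\nu_j-1}(u_j)^2
 \prod_{i<j}T_{\nu_i}(u_i)^2 .
\]
So $1\pm T_\nu\in\cQ_\ell(g)$. Sum these with weights $|c_\nu|$.
\end{proof}

Let $d\ge2$ bound the degrees of $g$ and $\gamma$. Fix an integer $A>2(s+d)$ and put
$N=3A(A+1)$ and $D=dN$. For $\xi\in S$ and $\rho>0$, define the polynomial
\[
 W_{\xi,\rho}=1+\sum_{j=1}^s\frac{(y_j-y_j(\xi))^2}{\Delta_\rho(y_j(\xi))^2}.
\]
It is of order one on a cell around $\xi$ and large away from it. The cell has width
about $\rho$, reduced to $\rho^2$ across the boundary of $S$. The polynomials with
\emph{local certificates at scale $\rho$} are
\[
 \cP_A(\rho)=\{p:\ \deg p\le d,\ \
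 p+\rho^{2A}W_{\xi,\rho}^D\in\cQ_{2dD}(g)\ \text{ for all }\xi\in S\}.
\]
The degree $2dD$ does not depend on $\rho$. Writing the certificates with Gram
matrices shows that $\{(p,\rho):p\in\cP_A(\rho)\}$ is semi-algebraic.

\begin{theorem}[Local-global principle]\label{thm:local}
Given $A$ and $C_0$, the following hold for all large $\ell$ and all $p$ with
$\deg p\le d$ and $\|p\|\le C_0$.
\begin{enumerate}
\item[(i)] If $p\in\cQ_\ell(g)$, then $p\in\cP_A(\rho)$ for
$0<\rho\le\ell^{-(A+1)/A}$.
\item[(ii)] If $p\in\cP_A(\rho)$ for $\rho=\ell^{-A/(A+1)}$, then
$p+\rho^A\in\cQ_\ell(g)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Constants may depend on $A$ and $C_0$, but not on $p,\ell,\rho$ or $\xi$. The first
three steps prove (i), and the last two prove (ii).

\smallskip\noindent\textbf{1. Size of the multipliers.}
Diagonalizing the Gram matrices, write $p=\sum_\iota g_\iota q_\iota^2$ with
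$O(\ell^n)$ terms of degree at most $\ell$, where each $g_\iota$ is $1$ or an entry
of $g$. On $S$ we have $0\le g_\iota q_\iota^2\le C$. Since
$\Delta_{1/\ell}\ge\ell^{-2}$, \eqref{eq:bern} bounds any polynomial $F$ of degree at
most $\ell$ by $C\|F\|_S$ on complex balls of radius $\ell^{-2}$ centred in $S$.

By Cauchy's estimates, $|q_\iota|\ge\frac12\|q_\iota\|_S$ on the complex ball of
radius $c\ell^{-2}$ about a point of $S$ where $|q_\iota|$ is largest. On that ball
$|g_\iota q_\iota^2|\le C$. Also $\sup|g_\iota|\ge c\ell^{-2d}$ there, by Cauchy's
estimate for a nonzero coefficient of top degree. Hence
\[
 \|q_\iota\|_S\le C\ell^d .
\]

\noindent\textbf{2. Truncation.}
Fix $\xi\in S$, choose a chart containing it from a fixed finite cover, and put
$z=y(\xi)$ and $u_j=(y_j-z_j)/\Delta_{1/\ell}(z_j)$ for $1\le j\le s$. The functions
$u_B$ are holomorphic coordinates centred at $\xi$. For large $\ell$ their unit
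polydisc lies in the domain of $X$, and $|x-\xi|\le C/\ell$ on it. For $j\notin B$ we
have $|z_j|\le1-c$, so $|u_j|\le C$ on this polydisc. By \eqref{eq:bern},
$|q_\iota|\le C\ell^d$ there. Thus the Taylor coefficients of $q_\iota$ in $u_B$ are
$O(\ell^d)$. Those of $p$ and $g_\iota$ are $O(1)$.

Let $[F]$ be the Taylor polynomial of $F$ in $u_B$ of degree less than $N$. It is
also a real polynomial in $x$, of degree at most $d(N-1)$. We have
\[
 p-\sum_\iota g_\iota[q_\iota]^2
 =\Big([p]-\sum_\iota[g_\iota][q_\iota]^2\Big)+(p-[p])
 -\sum_\iota(g_\iota-[g_\iota])[q_\iota]^2 .
\]
The first bracket is a polynomial in $u_B$ of degree at most $3N$. It has no terms
of degree less than $N$, because $p=\sum g_\iota q_\iota^2$.

The polynomials $p-[p]$ and $g_\iota-[g_\iota]$ have degree at most $dN$ in $x$ and
vanish to order $N$ at $\xi$. Their coefficients in powers of $x-\xi$ are $O(1)$,
since $[p]$ and $[g_\iota]$ are also the Taylor polynomials in the unscaled
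coordinates $y_B-z_B$. Substitute $x_j-\xi_j=R\,\Delta_{1/\ell}(z_j)\,u_j$ in them.
As $(d+2)N\le2D$, we obtain the polynomial identity
\begin{equation}\label{eq:rem}
 p=\sum_\iota g_\iota[q_\iota]^2+\sum_{N\le|\nu|\le2D}c_\nu u^\nu,\qquad
 \sum_\nu|c_\nu|\le C\ell^{n+2d},
\end{equation}
where $|\nu|$ is the total degree of the multi-index $\nu\in\mathbb N^s$.

\smallskip\noindent\textbf{3. Domination of the remainder.}
Put $\hat u_j=(y_j-z_j)/\Delta_\rho(z_j)$, so that $W_{\xi,\rho}=1+\sum\hat u_j^2$.
Each $u_j$ is $\hat u_j$ times a positive number that is at most
$\rho\ell\le\rho^{1/(A+1)}$. Hence the last sum in \eqref{eq:rem} equals
$\sum\hat c_\nu\hat u^\nu$, where
\[
 \sum|\hat c_\nu|\le C\ell^{n+2d}\rho^{N/(A+1)}\le C\rho^{3A-n-2d}\le\rho^{2A}
\]
for large $\ell$. Write $\nu=\nu'+\nu''$ with $|\nu'|,|\nu''|\le D$. The expansion of
$W_{\xi,\rho}^D$ is a sum of squared monomials, and it contains $\hat u^{2\nu'}$ and
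$\hat u^{2\nu''}$ with coefficients at least $1$. Since
$\frac12(\hat u^{2\nu'}+\hat u^{2\nu''})\pm\hat u^\nu$ is a square,
$W_{\xi,\rho}^D\pm\hat u^\nu$ is a sum of squares of degree at most $2dD$ in $x$.
Adding $\rho^{2A}W^D_{\xi,\rho}$ to \eqref{eq:rem} proves (i).

\smallskip\noindent\textbf{4. An approximate partition of unity.}
Now let $\rho=\ell^{-A/(A+1)}$ and $k=\lceil1/\rho\rceil$. Choose an even function
$\psi\in C_c^\infty(-1,1)$ with $\sum_{a\in\mathbb Z}\psi(\cdot-a)^2=1$. For
$a\in\{0,\dots,k\}^s$ and $Y\in\square$, put
\[
 \varphi_a(Y)=\prod_{j=1}^s\psi\Big(\frac k\pi\arccos Y_j-a_j\Big),
 \qquad\text{so that }\sum_a\varphi_a^2=1 .
\]
After the substitution $Y_j=\cos\phi$, each factor is a smooth even periodic function
of $\phi$ whose $i$th derivative is $O(k^i)$. By Jackson's theorem \cite{DL}, its
best approximation by cosine polynomials of degree at most $k^{1+1/(2A)}$ has error
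$O(k^{-i/(2A)})$ for every $i$. So there are polynomials $P_a$ of degree
$O(k^{1+1/(2A)})$ with $\|P_a-\varphi_a\|_\square=O(k^{-b})$ for every fixed $b$,
uniformly in $a$.

Discard the indices $a$ for which $\varphi_a\circ y$ vanishes on $S$. For each other
$a$, choose $\xi_a\in S$ with $\varphi_a(y(\xi_a))\ne0$ and put
$W_a=W_{\xi_a,\rho}$. On $S$ we have $W_a\le Ck^4$. Where $\varphi_a\circ y\ne0$ we
have $W_a\le C$, because
$|\cos\phi-\cos\phi'|\le|\phi-\phi'|\,(|\sin\phi'|+|\phi-\phi'|)$ and the angles
differ by at most $2\pi/k$. Taking $b$ large gives
\begin{equation}\label{eq:pou}
 \Big\|\sum_aP_a(y)^2-1\Big\|_S\le C\rho^{2A},\qquad
 \Big\|\sum_aP_a(y)^2W_a^D\Big\|_S\le C .
\end{equation}

\noindent\textbf{5. Gluing.}
Since $p\in\cP_A(\rho)$, the polynomial
\[
 F=\sum_aP_a(y)^2\,(p+\rho^{2A}W_a^D)
\]
lies in $\cQ_{k'}(g)$ for some $k'=O(k^{1+1/(2A)})$. By \eqref{eq:pou},
$\|p-F\|_S\le C\rho^{2A}$. For large $\ell$ we have $Ck'\log^2k'\le\rho^{-1-1/A}=\ell$,
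and $C(k')^s\rho^{2A}\le\rho^A$ because $A>2s$. Lemma \ref{lem:abs} gives
$p-F+\rho^A\in\cQ_\ell(g)$. Adding $F$ proves (ii).
\end{proof}

\subsection{Existence and computation of the exponent}

Let $J$ be finite, and let $\cB$ be either $\{f\}$ or the unit ball of some $\cR_k$.
Put
\[
 \err(\ell,\delta)=\delta+\sup_{f\in\cB}(\pop^*-\dop_{\ell,\delta})
 =\sup_{f\in\cB}\ \inf_{v\in E_\ell}\big(\pop^*-t\cdot v+\delta(1+|v|)\big).
\]
The cone of feasible right-hand sides is
$\mathcal T=\{\ap\mu h+u:\mu\in\Mp,\ u\in K\}$. We use the convention
$-\log0=\infty$.

\begin{theorem}\label{thm:exact}
Let $J$ be finite, $K$ semi-algebraic and every $S_i$ regular.
\begin{enumerate}
\item[(i)] For every integer $M\ge1$ there is $\theta_M\in(0,M]$ with
$\err(\ell,\ell^{-M})=\ell^{-\theta_M+o(1)}$. If the data, including the regular
descriptions of the $S_i$, have real algebraic coefficients, an algorithm computes
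$\theta_M$ to any precision.
\item[(ii)] If $t$ is in the relative interior of $\mathcal T$, then
$-\log\err(\ell,0)/\log\ell$ tends to a limit $\theta^*\in[2,\infty]$, and
$\theta_M=\min(\theta^*,M)$. In particular $|1/\theta^*-1/\theta_M|\le1/M$.
\end{enumerate}
The exponents do not change if $\pop_{\ell,\delta}$ replaces $\dop_{\ell,\delta}$.
\end{theorem}

For $\cB=\{f\}$ this is Theorem C. For the unit ball, \eqref{eq:haus} shows that (ii)
gives the exact exponent of $\rho_H(\Omega^{(k)},L_\ell^{(k)})$. The hypothesis of
(ii) holds for almost every $t\in\mathcal T$, and it always holds in polynomial
optimization.

\begin{proof}
(i) Choose $d\ge2$ to bound the degrees of all the data. Let $A\ge M$ be an integer
with $A>2(s+d)$ for the value of $s$ of each $S_i$. Write $\cP_A(\rho)$ for the
product of the corresponding sets, and define
\[
 G_A(\rho)=\sup_{f\in\cB}\ \inf\Big\{|\pop^*-t\cdot v|+\rho^M(1+|v|):\
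 v\in-K^*,\ \frac{f-h\cdot v}{1+|v|}\in\cP_A(\rho)\Big\}.
\]
The quotients $(f-h\cdot v)/(1+|v|)$ are uniformly bounded, so Theorem
\ref{thm:local} applies to them. Let $\ell$ be large.

If $\rho\le\ell^{-(A+1)/A}$, Theorem \ref{thm:local}(i) shows that every
$v\in E_\ell$ is admissible in $G_A(\rho)$. As $t\cdot v\le\pop^*$ and
$\rho\le1/\ell$, we get
\begin{equation}\label{eq:low}
 G_A(\rho)\le\err(\ell,\ell^{-M}).
\end{equation}
If instead $\rho=\ell^{-A/(A+1)}$ and $v$ is admissible, then Theorem
\ref{thm:local}(ii) and \eqref{eq:shift} give $v-\rho^A(1+|v|)w\in E_\ell$. Both
$\rho^A$ and $\ell^{-M}$ are at most $\rho^M$, so
\begin{equation}\label{eq:up}
 \err(\ell,\ell^{-M})\le C\,G_A(\ell^{-A/(A+1)}).
\end{equation}

For small $\rho$, \eqref{eq:low} shows that $\rho^M\le G_A(\rho)\le C$. The function
$G_A$ is semi-algebraic, since $K^*$, $\cB$, the map $f\mapsto\pop^*=\dop^*$ and the
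family $\cP_A(\rho)$ are. Hence $G_A(\rho)\sim c\rho^{\vartheta_A}$ for a rational
$\vartheta_A\in[0,M]$. By \eqref{eq:low} and \eqref{eq:up},
\[
 c\,\ell^{-\vartheta_A(A+1)/A}\le\err(\ell,\ell^{-M})
 \le C\,\ell^{-\vartheta_AA/(A+1)} .
\]
So every limit point of $-\log\err(\ell,\ell^{-M})/\log\ell$ is within $M/A$ of
$\vartheta_A$. This sequence does not depend on $A$, and $A$ is arbitrarily large.
Therefore it has a limit $\theta_M$, and
\[
 |\theta_M-\vartheta_A|\le M/A .
\]
We have $\theta_M\le M$ because $\err(\ell,\delta)\ge\delta$. We have $\theta_M>0$ by
Theorem \ref{thm:master} and the H\"older bounds on $\omega_J$ and $\bar\omega$.

For algebraic data, take $R$ rational. Quantifier elimination \cite{BPR} computes the
graph of $G_A$. As in Proposition \ref{prop:holder}(iii), this leaves finitely many
candidates for $\vartheta_A$. For each rational candidate $\vartheta$, the statement
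that $G_A(\rho)/\rho^\vartheta$ stays between positive constants near $0$ is a
decidable first-order sentence.

(ii) Let $V$ be the span of $\mathcal T$. A vector $v\perp V$ is orthogonal to $t$
and to $K$. Also $h\cdot v$ vanishes on the $S_i$, hence identically, since they have
interior points. So we may restrict all dual variables to $V$. Let $(e_a)$ be an
orthonormal basis of $V$. For a small $c>0$, write
$t\pm ce_a=\ap{\mu_a^\pm}h+u_a^\pm$ with $\mu_a^\pm\in\Mp$ and $u_a^\pm\in K$. Every
feasible point of \eqref{eq:D} satisfies
\[
 (t\pm ce_a)\cdot v\le\ap{\mu_a^\pm}f\le C .
\]
Thus the feasible $v\in V$ with $t\cdot v\ge\pop^*-1$ are bounded, uniformly in
$f\in\cB$.

By \eqref{eq:basic} it follows that $\err(\ell,0)\le C\eta_\ell$. For large $\ell$,
the supremum defining $\dop_\ell$ may then be restricted to this bounded set, which
gives
\[
 \err(\ell,0)+\delta\le\err(\ell,\delta)\le\err(\ell,0)+C\delta .
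\]
Put $a_\ell=-\log\err(\ell,0)/\log\ell$. By (i), $\min(a_\ell,M)\to\theta_M$ for
every $M$. Hence $a_\ell$ has a limit $\theta^*$, and $\theta_M=\min(\theta^*,M)$.
The bound $\err(\ell,0)\le C\eta_\ell$ gives $\theta^*\ge2$.

Finally, by Lemma \ref{lem:pd}, the primal version of $\err(\ell,\delta)$ lies
between $\err(3\ell,3^{-M}\delta)$ and $\err(\ell,\delta)$. So it has the same
exponents.
\end{proof}

\begin{example}[Every rational exponent $\theta^*\ge2$ occurs]
Describe $S^0\times[-1,1]$ by $(g^0,1-z^2)$, and minimize $f=z^{2a}x_3+z^{2b}$, with
integers $0\le a<b$. The minimum is $0$. For $\varepsilon=C\eta_\ell$,
\[
 f+\varepsilon^{b/(b-a)}=z^{2a}(x_3+\varepsilon)
 +\big(z^{2b}-\varepsilon z^{2a}+\varepsilon^{b/(b-a)}\big)\in\cQ_{\ell+2b},
\]
because the last bracket is nonnegative on $\RR$. Conversely, evaluate at a point $z$
with $z^{2(b-a)}=c_0\eta_\ell/2$ and apply $\lambda_\ell^0$. This functional lies in
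$L_\ell$ and has cost at most $-(c_0\eta_\ell/2)^{b/(b-a)}$. Hence
$\theta^*=2b/(b-a)$. The set and its description are the same for all $a,b$, so no
exponent that depends only on them can be exact.
\end{example}

\section{Application to symmetric tensor decomposition}\label{sec:tensor}

Let $S$ be the unit ball, described by $1-|x|^2$. Let
$F=\sum_{|\nu|\le d}F_\nu x^\nu$ be a symmetric tensor with a positive decomposition
$F=\sum_jc_j(1+\xi_j\cdot x)^d$, where $c_j>0$ and $\xi_j\in S$. Gamertsfelder and
Mourrain \cite[Section 3]{GM} look for such a decomposition by solving
\begin{equation}\label{eq:tensor}
 \min\Big\{\ap\mu\Psi:\ \mu\in\Mp,\ \
 \ap\mu{x^\nu}=\tbinom d\nu^{-1}F_\nu\ \text{ for }|\nu|\le d\Big\},
\end{equation}
where $\Psi$ is a sum of squares.

\begin{corollary}
For all such $F$ and $\Psi$, the values of the relaxations of \eqref{eq:tensor}
converge at a polynomial rate. So does the distance, in any fixed degree, from their
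optimizers to the set of optimal measures. Theorem \ref{thm:exact} applies as well.
\end{corollary}
\begin{proof}
Here $J$ is finite, $K=\{0\}$ and $S$ is regular. The decomposition gives
feasibility, and the constraint with $\nu=0$ gives $S$-fullness. Apply Corollary
\ref{cor:A} and Theorem \ref{thm:sets}.
\end{proof}

Dual attainment can fail in \eqref{eq:tensor}, so this corollary does not follow from
the results that assume it.

\begin{example}[$n=2$, $d=2$]
Let $F=\frac13\sum_{a\in\{0,\pm1/2\}}(1+ax_1)^2$ and
$\Psi=x_1^2(x_1^2-\frac14)^2+(1+x_1^2x_2)^2$. Feasible measures have mass $1$ and
live on the line $x_2=0$, where $\Psi\ge1$. So the uniform measure on the three points
$(a,0)$ is optimal. A dual optimizer would be a quadratic polynomial $q$ with
$\Psi-q\ge0$ on $S$ and equality at these interior points. Then
$\partial_2q(a,0)=\partial_2\Psi(a,0)=2a^2$ for three values of $a$. This is
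impossible, since $\partial_2q$ is affine.

The quotient by the ideal of the three points has the basis $1,x_1,x_1^2$. Hence the
condition in \cite[Proposition 3.1]{GM} does not by itself ensure attainment.
\end{example}

\section{Conclusion}

Polynomial convergence of the Moment-SoS hierarchy does not require a dual optimizer.
It is enough that finitely many semi-algebraic constraints determine the optimum, and
the worst-case rate is then $(\log^4\ell/\ell^2)^\alpha$. On regular sets, with
finitely many constraints and relatively interior moment data, each problem has an
exact exponent, which can be read off from certificates of bounded degree.

Two questions remain open. We do not know whether a finite $\theta^*$ is always
rational. We also have not proved that an exact exponent exists on singular supports,
or for boundary data with zero tolerance. These last two cases are related, since a
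single constraint $\ap\mu{q^2}=0$ confines $\mu$ to an arbitrary real algebraic set.

\appendix

\section{Duality proofs}\label{app:dual}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
If $z\in\RR^I$ and $\dist(z-\ap\mu{h_I},K_I)\le\delta$, pairing with $w$ gives
\begin{equation}\label{eq:mass}
 2\ap\mu\one\le z\cdot w+\delta|w| .
\end{equation}
So the closed sets $\Omega_I(\delta)$ are weak$^*$ compact. They contain $\Omega$,
increase with $\delta$, and are defined by a condition that is convex in
$(\mu,\delta)$. Hence $\omega_I$ is finite, nonnegative, nondecreasing and concave.

We have $\bigcap_{\delta>0}\Omega_I(\delta)=\Omega_I(0)$. We also have
$\bigcap_I\Omega_I(0)=\Omega$, since $K$ is closed in the product topology. Along a
decreasing family of compact sets, the minimum of a continuous function tends to its
minimum on the intersection. This gives continuity at $0$ and $\inf_I\omega_I(0)=0$.

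Fix $\delta>0$ and put
$\Phi(z)=\inf\{\ap\mu f:\mu\in\Mp,\ \dist(z-\ap\mu{h_I},K_I)\le\delta\}$. This convex
function is never $-\infty$, by \eqref{eq:mass}, and it is finite for
$|z-t_I|\le\delta$. So it has a subgradient $v$ at $t_I$. Evaluate the subgradient
inequality at $z=\ap\mu{h_I}+u+e$, with $\mu\in\Mp$, $u\in K_I$ and $|e|\le\delta$:
\[
 \ap\mu{f-h\cdot v}-u\cdot v\ge\Phi(t_I)+e\cdot v-t\cdot v .
\]
Since $\mu$ and $u$ range over cones, $f-h\cdot v\ge0$ and $v\in-K^*$. Taking $\mu=0$
and $u=0$, and maximizing over $e$, gives
$t\cdot v-\delta|v|\ge\Phi(t_I)=\pop^*-\omega_I(\delta)$. Letting $\delta\to0$ and
enlarging $I$ gives $\dop^*\ge\pop^*$. The reverse inequality is weak duality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pd}]
The first inequality follows from
\begin{equation}\label{eq:dist}
 \dist(z,K)=\max\{z\cdot v:v\in-K^*,\ |v|\le1\}.
\end{equation}
For the second, put $\mathcal C=\cQ_{3\ell}\cap\cR_\ell$. Let $q$ be a monomial of
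degree at most $\ell$ in the variables $x_j/R_i$. Then $1-q^2$ telescopes into a sum
of squared monomials times polynomials $1-x_j^2/R_i^2$, which have certificates of
fixed degree. For large $\ell$ it follows that
$2(1\pm q)=(1\pm q)^2+(1-q^2)\in\cQ_{3\ell}(g_i)$.

So $\one$ is interior to $\mathcal C$ in $\cR_\ell$. The same then holds for
$h\cdot w$, and for $f+a\,h\cdot w$ when $a$ is large. Thus $v=-aw$ is a Slater point
for the problem defining $\dop_{3\ell,\delta}$, whose value is finite. The Lagrange
duality theorem \cite[Section 8.6]{Lue} gives $\lambda\in\cR_\ell^*$, nonnegative on
$\mathcal C\supset\cQ_\ell$, with
\[
 \dop_{3\ell,\delta}=\ap\lambda f
 +\sup_{v\in-K^*}\big((t-\ap\lambda h)\cdot v-\delta|v|\big).
\]
The supremum is finite, so it is zero by homogeneity. By \eqref{eq:dist}, $\lambda$
is feasible for $\pop_{\ell,\delta}$, and its cost is $\dop_{3\ell,\delta}$.
\end{proof}

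\section{Extension of polynomials from a regular set}\label{app:ext}

\begin{proof}[Proof of Lemma \ref{lem:ext}]
We use a consequence of Bernstein's lemma. A polynomial of degree $O(k)$ that is
$O(1)$ on a fixed real set with interior points is at most $C^k$ on any fixed complex
compact set.

Since $S$ has interior points, we may assume $\|q\|_S=1$. Put
$\pi(Y)=R\,(Y_1,\dots,Y_n)$, so that $\pi\circ y$ is the identity. Call a polynomial
$P$ a \emph{lift} if $P\circ y=q$.

\smallskip\noindent\textbf{1. Local lifts.}
We claim that each $z\in\square$ has a neighbourhood in $\square$, independent of $q$
and $k$, on which some lift of degree $O(k)$ is bounded by $3$.

Suppose that $z\notin y(S)$. Then $z\ne y(\pi(z))$, because $y^{-1}(\square)=S$. So
one of the polynomials $\chi(Y)=Y_j-y_j(\pi(Y))$ is nonzero at $z$, while
$\chi\circ y=0$. Since $|q\circ\pi|\le C^k$ on $\square$, the lift
$(q\circ\pi)\,(1-\chi/\chi(z))^k$ is bounded by $1$ where $|1-\chi/\chi(z)|\le1/C$.

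Suppose that $z=y(\xi_0)$, and take a chart at $\xi_0$. The function $q\circ X$ is
bounded by $C^k$ on the polydisc of radius $2\tau$. So a Taylor polynomial $H$ of
degree $O(k)$ satisfies $|H-q\circ X|\le1$ on the polydisc of radius $\tau$. The
polynomial
\[
 H(Y_B)+(q-H\circ y_B)(\pi(Y))
\]
is a lift. Let $Y\in\square$ be close to $z$. Then $X(Y_B)\in S$, so the first term
is at most $2$ in absolute value. The point $\pi(Y)$ lies in the chart, so the second
is at most $1$. This proves the claim.

\smallskip\noindent\textbf{2. Patching.}
Take a finite cover of $\square$ by such neighbourhoods $U_a$, with lifts $q_a$. Each
$q_a$ is bounded by $C^k$ on $\square$. Choose $\sigma>0$ so that every ball of radius
$\sigma$ in $\square$, for the maximum norm, lies in some $U_a$.

Let $b_\nu$ be the tensor Bernstein basis on $\square$ of degree $k'$ in each
variable, with nodes $z_\nu$. Choose $a(\nu)$ so that $U_{a(\nu)}$ contains the ball
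of radius $\sigma$ about $z_\nu$. Since $\sum b_\nu=1$, the polynomial
$\tilde q=\sum_\nu b_\nu q_{a(\nu)}$ is a lift. For $Y\in\square$ the weights
$b_\nu(Y)$ are nonnegative. By Hoeffding's inequality, those with
$|z_\nu-Y|_\infty\ge\sigma$ sum to at most $2s\,e^{-k'\sigma^2/2}$. Hence
\[
 |\tilde q(Y)|\le3+2s\,e^{-k'\sigma^2/2}\,C^k\le4
\]
when $k'$ is a large enough multiple of $k$.
\end{proof}

\end{document}
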